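# Self-Calibrating Set-based State Estimation under Distribution Shift for Sensors with an Observable Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-based estimators with learned models stay consistent away from their training data by enlarging their sets. We show when measurements without state labels can remove this loss. We consider uncontrolled nonlinear systems with additive isotropic Gaussian noise and unknown dynamics and observation functions. The sensor may be scalar in any state dimension.

Our main result is a rigidity theorem. Suppose the sensor has a single nondegenerate peak, where the model is smooth and satisfies an explicit observability condition. Then every single-peaked model with the same measurement law differs from the true one by a rigid motion.

We use it to analyze an estimator that is δ-consistent over any compact model class. If the class is single-peaked and the true peak is observable, its average radius is asymptotically the smallest possible. If the true model is also analytic, with a sensor vanishing at infinity, the limit exceeds the radius of an oracle that knows the model (run at any smaller δ) by $O(\varepsilon)$. Here $\varepsilon$ is the width of the learned confidence band on one ball, located anywhere. For finite-rank Gaussian processes with sufficiently rich features, a known initial law and almost every true weight vector, no peak assumption is needed, and $m$ episodes of a fixed length recover the model up to rigid motion at rate $\sqrt{\log m/m}$. The guarantees are statistical, and we do not claim efficient computation.

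## I. Introduction

A robot that works next to a person must bound states that it cannot see. In robot-assisted dressing, for example, it infers the position of a covered elbow from a force signal. The models for this task are learned from *labeled* data, in which motion capture records the state. Labels are expensive and cover a small part of the state space. After deployment, the robot collects measurements in abundance, but no labels.

Stochastic filters with Gaussian process (GP) models [2] carry no coverage guarantee, and classical set-based filters [3] require known models. Li et al. [1] combined the two approaches in GP-ZKF, whose zonotopes contain the state at all times with high probability. The zonotopes absorb the width of the GP confidence band at the current estimate, so they grow under distribution shift. In the pendulum experiment of [1], shifting both models raises the average radius in angular velocity from 72.8 to 131.4 degrees per second. More recent methods obtain coverage by calibration on recorded trajectories [4] or from noisy output data [5]. We ask whether unlabeled measurements can make consistent sets as small as if the models were known.

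The obstacle is that both models are unknown, so different accounts of the hidden state may explain the same measurements. With an *injective* sensor, the law of the process noise can fix the state coordinates. This idea underlies [6], and identifiability results for injective sensors include [7], [8]. Non-injective sensors are treated in [9] when the law of the state is known. Takens' theorem [10] covers scalar sensors for deterministic systems, and its stochastic version [11] embeds the state for a given noise sequence. An embedding approach for diffusions is proposed in [12]. These results do not identify a discrete-time model from a scalar sensor when fresh, unobserved noise enters every state coordinate at every step.

Our contributions are as follows:

- We prove that the measurement law determines a model with an observable peak up to a rigid motion, among all single-peaked models (Theorem 1). Observability is checked at one point and is required only of the true model. Away from their peaks, the models need only be measurable.
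- We give an estimator that is δ-consistent for every sample size and, on single-peaked classes with an observable true peak, asymptotically optimal (Theorem 2). Labels are then needed only to fix the rigid motion.
- For finite-rank GPs and almost every true model, we remove the peak assumption and obtain a nearly parametric rate (Theorem 3).

Several ingredients have precedents. Comparing hidden processes through their pasts and futures is classical [13], [14]. Recovering Taylor series at a nondegenerate extremum is familiar from inverse spectral theory [15]. Polynomial algebras closed under $\nabla u\cdot\nabla v$ appear in [16]. Taking the worst case over a confidence set follows [17], and dimension arguments for analytic families appear in [18].

Sections II–IV give the background, the system and the problem. Section V presents the estimator, Section VI proves the theorems, and Section VII shows what can fail without the assumptions.

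## II. Background

*Nomenclature:* Smooth means $C^\infty$. The density of $\mathcal N(0,\Sigma)$ is $\gamma_\Sigma$. A rigid motion is a map $\tau x=Ox+b$ with $O$ orthogonal, and $\|\tau\|=\|O-I\|+|b|$. We write $M_u$ for multiplication by $u$, and $C_Bu=u\circ B$.

### A. Gaussian Processes and Confidence Bands

If a function has bounded norm in a reproducing kernel Hilbert space (RKHS), GP regression gives a band that contains it everywhere with high probability [1, Lemma 1]. The band is narrow near the training inputs and may be wide elsewhere. We use the band only to define a class of candidate models.

### B. Polynomials and Spherical Harmonics

For $z\in\mathbb R^n$, let $s=|z|^2$. Let $H_l$ be the space of homogeneous harmonic polynomials of degree $l$. A subspace $G\subset\mathbb R[z]$ is *graded* if it is the sum of its homogeneous parts $G_r$. We use four standard facts; see [19] for the first two.

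**(F1)** Every polynomial has a unique expansion in the spaces $s^aH_l$. The $H_l$ are mutually orthogonal for the mean over the unit sphere. For $Y\in H_l$, $\Delta(s^aY)$ equals $s^{a-1}Y$ times a number that depends only on $a,l,n$.

**(F2)** (Funk–Hecke.) For orthonormal bases $Y_{l\alpha}$ of $H_l$, there are constants $c_{r,l}>0$ with
$$\langle z,\tilde z\rangle^r=\sum_{l\le r,\ l\equiv r\ (2)}c_{r,l}\,(s\tilde s)^{(r-l)/2}\sum_\alpha Y_{l\alpha}(z)Y_{l\alpha}(\tilde z).$$
Define $\Phi_rY(\xi)=\operatorname{mean}_{|z|=1}Y(z)\langle\xi,z\rangle^r$. For $Y\in H_l$, this operator maps $s^aY$ to $c_{r,l}s^{(r-l)/2}Y$ if $l$ occurs in the sum, and to zero otherwise. In particular, it is injective on forms of degree $r$.

**(F3)** In the Fischer inner product, the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. The adjoint of $M_u$ is $u(\partial)$, and the adjoint of $C_B$ is $C_{B^\top}$.

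**(F4)** We have $[[\Delta,M_u],M_v]=2M_{\nabla u\cdot\nabla v}$. If $u$ is homogeneous of degree $j$, the $j$-fold commutator of $\Delta$ with $M_u$ is $2^jj!\,u(\partial)$.

## III. System Formulation

We consider the system of [1] without exogenous controls:
$$x_t=F(x_{t-1})+w_t,\qquad y_t=h(x_t)+v_t,\qquad x_0\sim\nu. \tag{1}$$
Here $x_t\in\mathbb R^n$, $y_t\in\mathbb R^{n_y}$, and $F=f+g$ with $f$ known. The noises $w_t\sim\mathcal N(0,\Sigma)$ and $v_t\sim\mathcal N(0,\lambda_v^2I)$ are independent of each other, over time, and of $x_0$. Except in Theorem 1, $\Sigma=\lambda_w^2I$. The levels $\lambda_w,\lambda_v>0$ are known.

A *model* is a triple $\theta=(F,h,\nu)$ with $F,h$ Borel. We call $\theta'$ a *copy* of $\theta$ under an invertible affine map $\tau$ if

- $F'\circ\tau=\tau\circ F$ and $h'\circ\tau=h$ almost everywhere, and
- $(\tau x_t,y_t)_{t\ge1}$ under $\theta$ has the law of $(x_t,y_t)_{t\ge1}$ under $\theta'$.

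The copy is *rigid* if $\tau$ is a rigid motion.

Fix a smooth function $\zeta:\mathbb R^{n_y}\to\mathbb R$, and put $E=\sup(\zeta\circ h)-\zeta\circ h$. Lemma 1(ii, iii) and Theorem 3 use $\zeta(y)=|y|^2$.

**Definition 1 (single peak).** A model has a *single peak* at $c$ if $E(c)=0$, $E$ is bounded away from zero outside each neighborhood of $c$, $F$ and $h$ are smooth near $c$, and $Q=\nabla^2E(c)$ is positive definite.

Let $E_j$ be the degree-$j$ term of the Taylor series of $E(c+\cdot)$. Put $A=DF(c)$ and $B=Q^{-1}A^\top\Sigma^{-1}$.

**Definition 2 (observable peak).** A single peak is *observable* if $A$ is invertible and the polynomials $E_j\circ B^i$, for $j\ge2$ and $i\ge0$, satisfy:

(a) their gradients span $\mathbb R^n$ at some point;

(b) the identity is the only real linear map that preserves all of them.

Conditions (a) and (b) are a rank condition and an absence of symmetry for the linear system $\xi\mapsto B\xi$ with outputs $E_2,E_3,\dots$. An affine change of coordinates conjugates $B$, so it does not affect the definition.

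For finite-rank GPs, we use the following setting.

**Assumption 1 (finite rank).** The function $f$ is smooth, $\nu$ is known, and $g=W^g\phi$, $h=W^h\phi$ with unknown weights $W=(W^g,W^h)$. The feature map $\phi:\mathbb R^n\to\mathbb R^p$ is smooth and vanishes at infinity, and $\phi(x)\ne\pm\phi(\tilde x)$ for $x\ne\tilde x$. At each point, linear combinations of the features realize every third-order Taylor polynomial.

An example is $\phi=(x^\alpha e^{-|x|^2/2})_{|\alpha|\le q}$ with $q\ge3$, which comes from truncating the squared exponential kernel.

**Lemma 1.**

(i) A single peak is observable if $A$ is invertible, $E_3\ne0$, and the forms $E_2\circ B^i$, $0\le i<n(n+1)/2$, span all quadratic forms. For fixed $Q$, the conditions on $A$ fail only on a proper algebraic set.

(ii) Let $f$ be smooth, and let the components of $g,h$ range over the RKHS of the squared exponential kernel. The models with an observable single peak contain an open dense set.

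(iii) Under Assumption 1, Lebesgue-almost every $W$ has an observable single peak.

The proof is in the Appendix.

## IV. Problem Definition

Prior knowledge and labeled data give a class $\Theta$ that contains the true model $\theta^*$. We regard $\Theta$ as fixed. If it comes from a GP band, the failure probability of the band is added to $\delta$ below.

**Assumption 2.** The models in $\Theta$ have continuous $F,h$, and their initial laws are supported in one compact set. The class is compact under locally uniform convergence of $F,h$ and weak convergence of $\nu$.

The density of $(x_{1:t},y_{1:t})$ then depends continuously on $\theta$ at each point. By Scheffé's lemma, its law is continuous in total variation.

We say that $\Theta$ has *width $\varepsilon$ on $D$* if any two of its models satisfy $|F-F'|+|h-h'|\le\varepsilon$ on $D$. The closed ball $D$, of positive radius, represents the training region.

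The estimator receives $m\ge2$ independent unlabeled episodes $y_{1:L}$. It then runs on an independent test episode of length $T$. All these episodes follow $\theta^*$.

**Definition 3 (δ-consistency, after [1]).** An estimator is *δ-consistent on $\Theta$* if, for every $\theta\in\Theta$,
$$\Pr\nolimits_\theta[\,x_t\in\hat X_t\text{ for all }t=1,\dots,T\,]\ge1-\delta .$$
The probability is over the unlabeled episodes and the test episode, including its initial state.

A *rule* is a causal, possibly randomized map from test measurements to axis-aligned boxes $\hat X_t$ with bounded half-widths. Its *radius* under $\theta$ is the expected half-width, averaged over times and coordinates. Its *coverage* is the probability that all $T$ boxes contain their states. For $\Theta'\subset\Theta$, define
$$R(\Theta',\delta)=\inf\Big\{\sup_{\theta\in\Theta'}\text{radius}\ :\ \text{rules with }\inf_{\theta\in\Theta'}\text{coverage}>1-\delta\Big\}.$$
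Such rules exist because the state laws are tight. The *oracle radius* is $R(\{\theta^*\},\delta)$.

**Problem Statement.** Design an estimator that is δ-consistent on $\Theta$ for all $m,L$, and whose limiting excess over the oracle radius is controlled by the width on $D$ alone.

## V. Method

The estimator has two phases.

### A. Phase 1: Calibration

Let $\Omega_1,\Omega_2,\dots$ enumerate the events that $y_{1:t}$, for some $t$, lies in a given rational box. The numbers $q_j(\theta)=\Pr_\theta[\Omega_j]$ determine the measurement law.

Call $j$ *active* if $j\le m$ and $\Omega_j$ depends only on $y_{1:L}$. Let $\hat q_j$ be its frequency in the unlabeled episodes. Set
$$\Theta_m=\{\theta\in\Theta:\ |q_j(\theta)-\hat q_j|\le\eta_m\text{ for all active }j\},\qquad \eta_m=\sqrt{\frac{\log(2m^2/\delta)}{2m}}. \tag{2}$$
If this set is empty, replace it by $\Theta$.

### B. Phase 2: Estimation

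Let $\delta_m=\delta(1-1/m)$. Run a rule whose coverage exceeds $1-\delta_m$ on $\Theta_m$ and whose radius there is at most $R(\Theta_m,\delta_m)+1/m$. Since $\Theta_m$ takes finitely many values, this choice is measurable.

## VI. Theoretical Guarantees

Consistency will follow directly from the construction. The size of the boxes depends on which models survive calibration, and we determine these first.

### A. Rigidity

**Theorem 1.** Let $\theta$ and $\theta'$ each have a single peak, and let the peak of $\theta$ be observable. Their state dimensions, initial laws and positive definite covariances $\Sigma,\Sigma'$ may differ. If $(y_t)_{t\ge1}$ has the same law under both, then the dimensions agree, and $\theta'$ is a copy of $\theta$ under an affine map whose linear part carries $\Sigma$ to $\Sigma'$. In particular, the copy is rigid when $\Sigma=\Sigma'=\lambda_w^2I$.

The proof first matches the two models by a linear operator on Taylor series at their peaks. The Gaussian transition density forces this operator to be a linear change of variables, and analyticity of Gaussian mixtures extends the conclusion to the whole space.

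Choose affine coordinates for each model so that $c=0$ and $Q=I$. Let $\mathcal A$ be the smallest real algebra that contains the polynomials $E_j\circ B^i$ of $\theta$ and is closed under $(u,v)\mapsto\nabla u\cdot\nabla v$. It is graded and contains $s=2E_2$.

**Lemma 2.** Every real rational function is a quotient of two elements of $\mathcal A$.

*Proof.* Let $\mathbb K$ be the fraction field of $\mathcal A\otimes\mathbb C$. By (a), $\mathbb C(z)$ is a finite extension of $\mathbb K$, say of degree $N$. Finitely many elements of $\mathcal A$ generate $\mathbb K$, and the polynomial map that they define is generically an $N$-sheeted covering of its image.

Suppose $N>1$. Passing between two sheets gives a local biholomorphism $\vartheta\ne\mathrm{id}$ with $u\circ\vartheta=u$ for all $u\in\mathcal A$. Apply this to $u$, $v$ and $\nabla u\cdot\nabla v$. Since the gradients generically span $\mathbb C^n$, we obtain $D\vartheta\,D\vartheta^\top=I$.

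Differentiating $D\vartheta^\top D\vartheta=I$ shows that $\partial_i\partial_j\vartheta\cdot\partial_l\vartheta$ is antisymmetric in $j,l$. It is also symmetric in $i,j$, so it vanishes. Hence $\vartheta$ is affine. Because it preserves $s$, it is a complex orthogonal matrix $O$.

The complex orthogonal matrices that fix $\mathcal A$ form a group of order at most $N$. This group is closed under complex conjugation because $\mathcal A$ is real. It therefore contains $\bar O^{-1}O=\bar O^\top O$, which is positive definite and of finite order, hence the identity. Thus $O$ is real, contradicting (b).

So $N=1$. Finally, a real quotient $u/v$ with $u,v\in\mathcal A\otimes\mathbb C$ equals $u\bar v/(v\bar v)$, whose numerator and denominator lie in $\mathcal A$. ∎

**Lemma 3.** A graded subspace $G\subset\mathbb R[z]$ that is invariant under $\Delta$, $C_B$ and all $M_{E_j}$ is either $0$ or $\mathbb R[z]$.

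*Proof.* The map $C_B$ is bijective on each $G_r$, so $G$ is invariant under $M_{E_j\circ B^i}=C_B^iM_{E_j}C_B^{-i}$. By (F4), it is invariant under $M_u$ and $u(\partial)$ for all $u\in\mathcal A$. Hence $G$ and its Fischer complement $G^\perp$ are both $\mathcal A$-modules.

If $Y\in G$ and $Z\in G^\perp$ were both nonzero, Lemma 2 would give nonzero $u,v\in\mathcal A$ with $vY=uZ$. This would be a nonzero element of $G\cap G^\perp$. ∎

*Proof of Theorem 1.* We proceed in five steps.

**1) Pasts and futures.** The characteristic function of $v_t$ has no zeros, so $(h(x_t))_{t\ge1}$ has the same law in both models. Since $x_1$ has a positive density, the peak values of $\zeta\circ h$ and $\zeta\circ h'$ agree. Thus $E$ and $E'$ are the same smooth function of $h$ and $h'$, respectively.

Let $p(x,\tilde x)=\gamma_\Sigma(\tilde x-F(x))$, and define
$$P\psi(x)=\int p(x,\tilde x)\psi(\tilde x)\,d\tilde x,\qquad P^*\rho(\tilde x)=\int\rho(x)p(x,\tilde x)\,dx.$$
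We use two linear spaces of pairs. Each is the smallest one that is closed under multiplication by $(\chi\circ h,\chi\circ h')$ for bounded smooth $\chi$ and has the following property.

- The *futures* $(\psi,\psi')$ contain $(1,1)$ and are closed under $(P,P')$.
- The *pasts* $(\rho,\rho')$ contain the pair of densities of $x_1$ and are closed under $(P^*,P'^*)$.

Futures are bounded, pasts are integrable, and all are smooth near $0$. The integral $\int\rho\psi$ is a linear combination of expectations of products $\prod_t\chi_t(h(x_t))$. Therefore
$$\int\rho\psi=\int\rho'\psi'. \tag{3}$$

**2) Reduction to power series.** By the Morse lemma, there is a chart $x=e(z)$ with $e(0)=0$, $De(0)=I$ and $E(e(z))=s/2$. In this chart, represent a future by $\psi\circ e$ and a past by $(\rho\circ e)\det De$. Do the same for $\theta'$.

Small sublevel sets of $E$ and $E'$ lie inside the charts. Inserting factors $\chi(E)$ in (3) therefore shows that $\rho\psi$ and $\rho'\psi'$ have equal integrals over each small sphere $|z|=r$. For the density of $x_1$ and $\psi=1$, these integrals have exact orders $r^{n-1}$ and $r^{n'-1}$. Hence $n=n'$.

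Let $J=\mathbb R[[z]]$, and let $\mathfrak m^r$ consist of the series with no terms below degree $r$. Closure and density refer to this filtration. Identify pasts and futures with their Taylor series. For $u,v\in J$, let $(u|v)\in\mathbb R[[s]]$ be the termwise spherical mean of $uv$. We have shown that
$$(\rho|\psi)=(\rho'|\psi'). \tag{4}$$

In the chart, the transition density is
$$k(z,\tilde z)=p(e(z),e(\tilde z))\det De(\tilde z)=a(z)\,b(\tilde z)\exp\langle\mu(z),e(\tilde z)\rangle, \tag{5}$$
where
$$a=\frac{\gamma_\Sigma(F\circ e)}{\gamma_\Sigma(F(0))},\qquad b=\gamma_\Sigma(e-F(0))\det De,\qquad \mu=\Sigma^{-1}(F\circ e-F(0)).$$
Note that $a(0)=1$, $b(0)>0$ and $\mu(z)=B^\top z+O(|z|^2)$.

Now apply (3) to $\chi(E)\rho$ and $P(\tilde\chi(E)\psi)$. As series in $(s,\tilde s)$, the means over both spheres satisfy
$$\operatorname{mean}\ \rho(z)k(z,\tilde z)\psi(\tilde z)=\operatorname{mean}\ \rho'(z)k'(z,\tilde z)\psi'(\tilde z). \tag{6}$$

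**3) The futures of $\theta$ are dense in $J$, and so are its pasts.** Let $V$ be the closure of the futures, so that $sV\subset V$. Let $G$ be the graded space spanned by the lowest-order terms of elements of $V$. It suffices to prove $G=\mathbb R[z]$.

For $\psi\in V$, let $\pi_{\psi,i}(\xi)$ be the coefficient of $s^i$ in $(b\psi\,|\exp\langle\xi,e\rangle)$. It is a polynomial in $\xi$ and depends on finitely many coefficients of $\psi$. Let $\Pi$ be the span of these polynomials. We claim that
$$a\cdot(\pi\circ\mu)\in V\qquad\text{for all }\pi\in\Pi. \tag{7}$$

To see this, fix $r$ and a future $\psi$. Modulo $\mathfrak m^r$, every $P(\chi(E)\psi)$ lies in the image of $V$, which is finite-dimensional. Concentrating $\chi$ shows the same for the mean of $k(\cdot,\tilde z)\psi(\tilde z)$ over each small sphere in $\tilde z$. It then holds for the Taylor coefficients of this mean in the radius. By (5), these coefficients are $a\cdot(\pi_{\psi,i}\circ\mu)$, which proves (7).

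Next we count dimensions. Let $\Pi_{\le r}$ consist of the elements of $\Pi$ of degree at most $r$, and let $\Pi_r^{\rm top}$ consist of their degree-$r$ terms. Suppose $\psi$ has lowest term $Y\in G_q$, and $q+r=2i$. Then $\pi_{\psi,i}$ has degree at most $r$, with degree-$r$ term $b(0)\Phi_rY/r!$. Since $\Phi_rG_q=0$ when $q+r$ is odd,
$$\Phi_rG_q\subset\Pi^{\rm top}_r\quad\text{for all }q,r. \tag{8}$$
By (F2), $\dim\Pi_r^{\rm top}\ge\dim G_r$.

On the other hand, $B$ is invertible, so $\pi\mapsto a\cdot(\pi\circ\mu)$ modulo $\mathfrak m^{r+1}$ is injective on polynomials of degree at most $r$. By (7),
$$\sum_{q\le r}\dim\Pi_q^{\rm top}=\dim\Pi_{\le r}\le\dim(V\bmod\mathfrak m^{r+1})=\sum_{q\le r}\dim G_q.$$
All these inequalities are therefore equalities.

In particular, $\Pi_{\le r}$ maps onto $V\bmod\mathfrak m^{r+1}$. By (7) and injectivity, the degree-$r$ truncation of any element of $\Pi$ lies in $\Pi$. Thus $\Pi$ is graded, and
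$$\Pi_r=\Phi_rG_r,\qquad G_r=C_{B^\top}\Pi_r. \tag{9}$$

Write $Y\in G_q$ as $\sum_ls^{(q-l)/2}Y_l$ with $Y_l\in H_l$. For $r\le q$ of the same parity, (8), (9) and (F2) give
$$\sum_{l\le r}s^{(r-l)/2}Y_l\in G_r.$$
Subtracting $s$ times the corresponding sum for $r-2$ shows that $Y_r\in G$. Hence $G$ is the sum of the spaces $s^a(G\cap H_l)$. It follows that $\Delta G\subset G$ and $\Phi_rG_r=G_r$. By (9), $\Pi=G$, and $G$ is invariant under $C_{B^\top}$.

Let $\hat E=\sum_jE_j$. Since $\hat E\circ e=s/2$, we have $\hat E(\partial)\pi_{\psi,i}=\frac12\pi_{\psi,i-1}$, with $\pi_{\psi,-1}=0$. Because $G=\Pi$ is graded, it is invariant under each $E_j(\partial)$. It is also invariant under $M_s$. By (F3), Lemma 3 applies to $G^\perp$. As $1\in G$, we conclude that $G^\perp=0$.

For pasts, exchange the roles of $(a,\mu)$ and $(b,e)$. The same count shows that $\Pi$ is graded and that $V$ is the closure of $b\cdot(\Pi\circ e)$. Relations (8) and (9) become
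$$C_B\Phi_rG_q\subset\Pi_r=C_B\Phi_rG_r,\qquad G=\Pi.$$
As before, $G$ is invariant under $\Delta$, and now under $C_B$. The inclusion $sV\subset V$ and the identity $s=2\hat E\circ e$ make the graded space $\Pi$ invariant under every $M_{E_j}$. The density of $x_1$ is positive, so $G\ne0$. Lemma 3 gives $G=\mathbb R[z]$.

**4) The two models are matched by a linear change of variables.** Let
$$N_i=\{v\in J:\ (u|v)\in s^i\mathbb R[[s]]\text{ for all }u\in J\}.$$
By (F1), these are the series whose components in $s^aH_l$ vanish for $a+l<i$. Consequently,
$$\mathfrak m^{2i}\subset N_i\subset\mathfrak m^i,\qquad \mathfrak m^r=\sum_{a\ge0}s^aN_{r-2a}, \tag{10}$$
where $N_i=J$ for $i\le0$. In particular, the pairing is nondegenerate.

If a future has $\psi'\in N_i$, then (4) and the density of the pasts give $\psi\in N_i$. Thus $\psi'\mapsto\psi$ defines a linear map from a subspace of $J/N_i$ onto $J/N_i$. This space is finite-dimensional, so the map is everywhere defined and bijective.

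Letting $i\to\infty$, we find that the futures of $\theta'$ are dense, and we obtain a linear bijection $S$ of $J$ with $S\psi'=\psi$ and $SN_i=N_i$. By density, $S$ commutes with $M_s$. The pasts give an operator $\tilde S$ with $\tilde S\rho'=\rho$ and the same properties. From (4), (6) and nondegeneracy,
$$(\tilde Su|Sv)=(u|v),\qquad (S\otimes\tilde S)k'=k. \tag{11}$$

By (10), $S$ and $\tilde S$ map each $\mathfrak m^r$ onto itself. Their leading parts are therefore degree-preserving bijections $U,\tilde U$ of $\mathbb R[z]$ that commute with $M_s$. The image of $N_l$ in $\mathfrak m^l/\mathfrak m^{l+1}$ is $H_l$, so both preserve $H_l$. By (F1), both commute with $\Delta$.

Take $u,v\in H_l$ in (11) and compare coefficients of $s^l$. This shows that $\tilde U$ is the inverse transpose of $U$ on $H_l$. With $\kappa=\exp\langle z,\tilde z\rangle$, (F2) gives
$$(U\otimes\tilde U)\kappa=\kappa. \tag{12}$$
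The constant terms in (11) also give $b(0)=b'(0)$.

Define $Ku=a\cdot(u\circ\mu)$ and $\tilde Ku=b\cdot(u\circ e)$, and likewise $K',\tilde K'$. By (5), $k=(K\otimes\tilde K)\kappa$. Put
$$X=K^{-1}SK',\qquad \tilde X=\tilde K^{-1}\tilde S\tilde K'.$$
Then (11) reads $(X\otimes\tilde X)\kappa=\kappa$.

Truncate at any degree and use the basis $z^\alpha/\sqrt{\alpha!}$. The last identity becomes $X\tilde X^\top=I$. Neither operator lowers the order of a series, so both matrices are block lower triangular. Each is the inverse transpose of the other, so both are block diagonal. Hence $X$ and $\tilde X$ equal their leading parts:
$$X=C_{B^\top}^{-1}UC_{B'^\top},\qquad \tilde X=\tilde U.$$
In particular, $B'$ is invertible.

We draw two consequences:
$$\tilde UC_{B'}=C_B\tilde U,\qquad \tilde UM_{E'_j}=M_{E_j}\tilde U. \tag{13}$$
For the first, use $(C_{B^\top}\otimes1)\kappa=(1\otimes C_B)\kappa$ and (12) to rewrite $(X\otimes\tilde X)\kappa=\kappa$ as $(U\otimes\tilde UC_{B'})\kappa=(U\otimes C_B\tilde U)\kappa$. For the second, $\tilde S$ commutes with $M_s$, so $\tilde XM_{\hat E'}=M_{\hat E}\tilde X$. Since $\tilde X=\tilde U$ preserves degrees, this holds in each degree separately.

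Consider the polynomials $u$ for which $\tilde U^{-1}M_u\tilde U$ is multiplication by some polynomial $u'$. They form an algebra. It contains all $E_j\circ B^i$ by (13), and it is closed under $\nabla u\cdot\nabla v$ by (F4). So it contains $\mathcal A$.

By Lemma 2, $vz_i=u$ for some nonzero $u,v\in\mathcal A$. Hence $\tilde U^{-1}M_{z_i}\tilde U$ is multiplication by $u'/v'$. Applying it to $1$ shows that $u'/v'$ is a linear form. The squares of these $n$ forms sum to $s$. Therefore
$$\tilde X^{-1}u=\beta\,u\circ O \tag{14}$$
for an orthogonal matrix $O$ and a constant $\beta\ne0$.

**5) Extension to the whole space.** Return to the coordinate $x$. The series $\tilde K^{-1}\rho$ is the Taylor series of $\rho(x)/\gamma_\Sigma(x-F(0))$. Change the coordinates of $\theta'$ by $O$. Then (14) says that, for every past, $\rho'$ and $\omega\rho$ have the same Taylor series at $0$, where
$$\omega(x)=\beta\,\frac{\gamma_{\Sigma'}(x-F'(0))}{\gamma_\Sigma(x-F(0))}.$$
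The densities of $x_1$ and the functions $P^*\rho$, $P'^*\rho'$ are Gaussian convolutions of finite signed measures, so they are real-analytic. For these pasts, the identity holds on all of $\mathbb R^n$.

We need a completeness property. Suppose that $|u|\gamma_\Sigma$ has all exponential moments and that $\int uP^*\rho=0$ for every past. Then $u=0$ almost everywhere.

Indeed, replace $\rho$ by $\chi(E)\rho$ with $\chi$ supported near zero. Fubini's theorem gives $\int\chi(E)\rho\,Pu=0$, so $(\rho|Pu)=0$. By Step 3, the Taylor series of $Pu=(\gamma_\Sigma*u)\circ F$ vanishes. Since $A$ is invertible, the analytic function $\gamma_\Sigma*u$ vanishes identically. Uniqueness of the Laplace transform gives $u=0$.

We apply this property three times.

1. Take $u=\omega-1$. By (3), $\int uP^*\rho=\int P'^*\rho'-\int P^*\rho=0$. So $\omega=1$. Hence $\Sigma=\Sigma'$, the laws of $x_1$ agree, and $P^*\rho=P'^*\rho'$ for every past.
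2. Take $u=\chi\circ h-\chi\circ h'$, which is admissible by (3). A countable separating family of $\chi$ gives $h=h'$ almost everywhere.
3. By item 1, $P^*P^*\rho=P'^*P^*\rho$. So we may take $u=Pv-P'v$ for any bounded $v$. A countable measure-determining family of $v$ gives $F=F'$ almost everywhere.

All states $x_t$ with $t\ge1$ have densities, so the joint laws agree. Undoing the coordinate changes completes the proof. ∎

### B. Consistency and Radius

Let $\Theta^*$ be the set of rigid copies of $\theta^*$ that lie in $\Theta$.

**Theorem 2.** Let Assumption 2 hold.

(i) The estimator of Section V is δ-consistent on $\Theta$ for all $m,L$.

(ii) Suppose every model in $\Theta$ has a single peak, and the peak of $\theta^*$ is observable. As $m,L\to\infty$, with probability at least $1-\delta/m$, the selected rule has radius at most $R(\Theta^*,\delta)+o(1)$ under $\theta^*$. Conversely, any box estimator that is $\delta'$-consistent on $\Theta$ for some $\delta'<\delta$ has expected radius at least $R(\Theta^*,\delta)$ under $\theta^*$, for all $m,L$.

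(iii) Suppose $\theta^*$ has an observable single peak, $F^*,h^*$ are $C^1$, and $h^*$ vanishes at infinity. Suppose also that either $F^*,h^*$ are real-analytic or the peak lies in the interior of $D$. For each $\delta'<\delta$, there are $C,\varepsilon_0>0$ such that width $\varepsilon<\varepsilon_0$ on $D$ implies
$$R(\Theta^*,\delta)\le R(\{\theta^*\},\delta')+C\varepsilon.$$
The constants depend only on $\theta^*$, $D$, $T$ and $\delta-\delta'$.

The constants in (iii) do not depend on $\Theta$. The band may thus be arbitrarily wide where the system operates without affecting this bound.

An example of a class for (ii), with $f$ smooth and $\zeta(y)=|y|^2$, is a squared exponential RKHS ball intersected with the GP bands and a margin condition. For a fixed $\eta>0$, the condition is that $|h(x)|^2\le|h(c)|^2-\eta\min(1,|x-c|^2)$ for all $x$ and some unknown $c$ with $|c|\le1/\eta$.

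*Proof.* (i) By Hoeffding's inequality, the true model satisfies all constraints in (2) except with probability $2me^{-2m\eta_m^2}=\delta/m$. On that event, the selected rule fails with probability less than $\delta_m$. These bounds sum to $\delta$.

(ii) On the same event, $\Theta_m$ lies in the deterministic set
$$\bar\Theta_{m,L}=\{\theta\in\Theta:\ |q_j(\theta)-q_j(\theta^*)|\le2\eta_m\text{ for all active }j\}.$$
As $m,L\to\infty$, every limit point of these sets has the measurement law of $\theta^*$. By Theorem 1, it lies in $\Theta^*$. By compactness, $\bar\Theta_{m,L}$ eventually lies in any given neighborhood of $\Theta^*$.

Fix $\eta>0$. Choose a rule that has, on $\Theta^*$, radius at most $R(\Theta^*,\delta)+\eta$ and coverage at least $1-\delta+2\eta'$ for some $\eta'>0$. Both quantities are continuous in $\theta$. On a neighborhood of $\Theta^*$, the radius is therefore below $R(\Theta^*,\delta)+2\eta$ and the coverage exceeds $1-\delta+\eta'$. For large $m,L$, this rule is admissible in Phase 2, which proves the upper bound.

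For the lower bound, the unlabeled episodes have the same law under every model in $\Theta^*$. On this set, any estimator is thus a randomized rule with the same radius under all models. Clipping its boxes to a large cube makes the half-widths bounded. It does not increase the radius, and it reduces the coverage by less than $\delta-\delta'$. The definition of $R$ gives the claim.

(iii) Write $F,h$ for $F^*,h^*$. For a rigid motion $\tau$, put
$$d(\tau)=\max_D\big(|\tau\circ F\circ\tau^{-1}-F|+|h\circ\tau^{-1}-h|\big).$$
We show that, for some $\varepsilon_0>0$,
$$d(\tau)\ge\varepsilon_0\min(1,\|\tau\|). \tag{15}$$

First, a rigid motion that preserves $h$ and commutes with $F$ near $c$ is the identity. Indeed, it fixes the unique peak $c$. Its linear part preserves every $E_j$ and commutes with $Q$, $A$ and $A^\top$, hence with $B$. Condition (b) now applies.

Under either hypothesis on $D$, $d(\tau)=0$ implies these identities near $c$. So the continuous function $d$ vanishes only at the identity. Moreover, $h$ is not identically zero on $D$ and vanishes at infinity. Thus $d$ stays bounded away from zero for large translations.

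If (15) failed, there would be $\tau_i\to\mathrm{id}$ with $d(\tau_i)/\|\tau_i\|\to0$. Along a subsequence, $(\tau_i-\mathrm{id})/\|\tau_i\|$ would converge to a nonzero infinitesimal rigid motion $\xi$ with
$$Dh\,\xi=0,\qquad DF\,\xi=\xi\circ F$$
on $D$, and hence near $c$. Differentiating $\nabla E\cdot\xi=0$ at $c$ gives $\xi(c)=0$. The flow of $\xi$ then consists of rotations about $c$ that preserve $h$ and commute with $F$ near $c$. They are all the identity, a contradiction. This proves (15).

Every copy in $\Theta^*$ has $d(\tau)\le\varepsilon<\varepsilon_0$, so $\|\tau\|\le\varepsilon/\varepsilon_0$. Choose $r$ with $\Pr_{\theta^*}[\max_{t\le T}|x_t|>r]\le\delta-\delta'$. For $|x|\le r$, we have $|\tau x-x|\le(1+r)\varepsilon/\varepsilon_0$.

Take any rule with coverage above $1-\delta'$ under $\theta^*$, and enlarge its half-widths by this amount. The new rule has coverage uniformly above $1-\delta$ on $\Theta^*$. Hence $C=(1+r)/\varepsilon_0$ suffices. ∎

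### C. Finite-Rank Gaussian Processes

**Theorem 3.** Under Assumption 1, the following holds for Lebesgue-almost every $W^*$. Every weight vector with the measurement law of $W^*$ gives a rigid copy of it. Moreover, for each compact set of weights $\Theta\ni W^*$, there are $L_0,m_0,C$ such that, for $L\ge L_0$ and $m\ge m_0$, with probability at least $1-\delta/m$,
$$\sup_{W\in\Theta_m}\operatorname{dist}\big(W,\{\text{weights of rigid copies of }W^*\}\big)\le C\sqrt{\frac{\log m}{m}}.$$
If $\nu$ has compact support, the conclusions of Theorem 2(ii) hold as $m\to\infty$ with $L\ge L_0$ fixed.

No assumption is made here on the peaks of the models in $\Theta$.

*Proof.* Relative to the model $W=0$, the likelihood of a finite trajectory is the exponential of a quadratic polynomial in $W$. Its quadratic coefficients are bounded, and its linear coefficients grow at most linearly in the Gaussian noises. By dominated convergence, each $q_j(W)$ is real-analytic.

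Let $d$ be the maximum over $W$ of $\dim\operatorname{span}_j\{\nabla q_j(W)\}$. Choose $d$ of the functions $q_j$ that attain it, and collect them in a map $\Psi$. By analyticity, $\Psi$ is a submersion almost everywhere.

Let $\mathcal Z$ be the null set excluded in Lemma 1(iii). By Sard's theorem and the coarea formula, almost every $v\in\mathbb R^d$ is a regular value for which $\mathcal Z$ has measure zero in the manifold $\Psi^{-1}(v)$. Preimages of null sets under $\Psi$ are null. So, for almost every $W^*$, we have $W^*\notin\mathcal Z$, and $v=\Psi(W^*)$ is such a value.

By the maximality of $d$, each $q_j$ is locally constant on $\Psi^{-1}(v)$. Hence the set $\mathcal F$ of weights with the measurement law of $W^*$ is open in this manifold, and $\mathcal F\setminus\mathcal Z$ is dense in $\mathcal F$. By Theorem 1, the points of $\mathcal F\setminus\mathcal Z$ are rigid copies of $W^*$.

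A limit of such copies $W_i$ is again a rigid copy. Indeed, $|W_i^h\phi(\tau_ic)|=|h^*(c)|>0$, and $\phi$ vanishes at infinity. So the motions $\tau_i$ are bounded and have a convergent subsequence. This proves the first assertion.

We next show that, for some $j_0$ and $C$,
$$\operatorname{dist}(W,\mathcal F)\le C\max_{j\le j_0}|q_j(W)-q_j(W^*)|\qquad\text{for all }W\in\Theta. \tag{16}$$
Near a point of $\mathcal F$, this follows from the submersion theorem for $\Psi$. Near any other point, some $|q_j-q_j(W^*)|$ is bounded away from zero. Finitely many such neighborhoods cover $\Theta$.

Choose $L_0,m_0$ so that all $j\le j_0$ are active. On $\bar\Theta_{m,L}$, the right side of (16) is at most $2C\eta_m$, which gives the rate. All limit points of these sets lie in $\mathcal F\cap\Theta=\Theta^*$, so the proof of Theorem 2(ii) applies. ∎

## VII. Examples

Three examples show that rigidity can fail when a hypothesis is dropped.

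*No process noise.* If $\lambda_w=0$, conjugating a model by any diffeomorphism leaves the measurement law unchanged. If the diffeomorphism is the identity on $D\cup F(D)$, it also leaves the model on $D$ unchanged. Aleatoric uncertainty is thus what allows unlabeled data to fix the state coordinates outside the training region.

*No peak.* On $\mathbb R^2$, let $F(\xi_1,\xi_2)=(\alpha\xi_2,0)$, $h(\xi_1,\xi_2)=\xi_1/\sqrt{1+\alpha^2}$ and $\nu=\mathcal N(0,\lambda_w^2I)$. The measurements are the same white noise for every $\alpha>0$, although these models are not rigid copies of each other.

*An unobservable peak.* On $\mathbb R^2$, let $h(x)=e^{-|x|^2}$ and $x_0=0$. Let $F(x)$ be $x/2$ rotated by the angle $\alpha|x|^2$. The law of $(|x_t|)$ does not depend on $\alpha$. The model is linear only for $\alpha=0$, so the others are not affine copies of it.

## VIII. Conclusion and Future Work

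For single-peaked classes with an observable true peak, unlabeled measurements reduce the epistemic uncertainty in two unknown functions to one rigid motion. The same holds for almost every model in a sufficiently rich finite-rank class. A δ-consistent estimator can use this fact to approach the smallest attainable radius.

Several questions remain open. For infinite-dimensional classes, we have not excluded competing models with several equal peaks, and we have neither a rate nor a bound on the episode length. The constants in Theorem 3 are not explicit and may be large. Finally, the estimator is defined by an optimization over rules, and it remains to find a tractable recursive version that accommodates controls.

## Appendix

*Proof of Lemma 1.* (i) The span contains $\xi_1^2,\dots,\xi_n^2$, which gives (a). A linear map that preserves all quadratic forms is $\pm I$, and $E_3\ne0$ excludes $-I$.

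The conditions on $A$ say that two determinants, both polynomial in $A$, are nonzero. As $A$ varies, $B$ ranges over all matrices. Choose a basis in which $Q$ has no zero entry, and let $B$ be diagonal in that basis with distinct prime entries $b_1,\dots,b_n$. The products $b_ib_j$, $i\le j$, are distinct. A Vandermonde determinant shows that the forms span, so the exceptional set is proper.

(ii) Functions in this RKHS vanish at infinity, and the norm controls the uniform $C^3$ norm. So having a single peak that satisfies (i) is an open condition.

For density, take $h\ne0$, and let $c$ maximize $|h|$. Let $k_c$ be the kernel centered at $c$, normalized so that $k_c(c)=1$. For $\eta>0$,
$$|h+\eta k_ch(c)|\le(1+\eta k_c)|h(c)|,$$
with equality at $c$. The perturbed sensor therefore has a single peak at $c$.

Polynomial multiples of $k_c$ lie in the RKHS. Adding a small multiple of $(x_1-c_1)^3k_ch(c)$ makes $E_3\ne0$ without moving the peak. Adding small linear multiples of $k_c$ to $g$ moves $A$ outside the algebraic set in (i).

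(iii) The function $W^h\mapsto\max_x|W^h\phi(x)|$ is convex, and it is positive and differentiable almost everywhere. Each maximizer $x$ gives the subgradient $h(x)\phi(x)^\top/|h(x)|$. At a point of differentiability, two maximizers satisfy $\phi(x)=\pm\phi(\tilde x)$ and so coincide. Since $h$ vanishes at infinity, $E$ is bounded away from zero outside each neighborhood of the maximizer.

Where $h(x)\ne0$, the map from $W^h$ to the third-order Taylor polynomial of $|h|^2$ at $x$ is a submersion. Consider the pairs $(x,W^h)$ at which the gradient vanishes and either the Hessian is singular or the cubic term is zero. They lie in a countable union of submanifolds of codimension at least $n+1$, so they project to a null set of weights.

For every remaining $W^h$, the matrix $A$ is a surjective affine function of $W^g$. Part (i) and Fubini's theorem complete the proof. ∎
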